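# The Pickup and Delivery Problem: Facets from Feedback Vertex Sets and Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine all valid inequalities for the pickup and delivery polytope that bound from below a nonnegative combination of the cutsets of disjoint vertex sets. They correspond to the valid inequalities of a directed feedback vertex set polyhedron. For two or more depot-free sets, each with at least two stops and a positive coefficient, we decide which of them define facets in two cases. If some customer avoids the sets, the criterion follows from an exact dimension formula. If there are at least three sets and their digraph is symmetric, the facets correspond exactly to the full-support facets of a stable set polytope.

**Keywords**—Integer programming, Pickup and delivery problem, Facet, Feedback vertex set, Stable set.

## 1. INTRODUCTION

In the single vehicle Pickup and Delivery Problem (PDP), each customer has an origin and a destination. A shortest route through all these stops is sought in which no customer is delivered before being collected. As for the Traveling Salesman Problem, branch-and-cut algorithms depend on knowing strong inequalities for the convex hull of the routes.

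Ruland and Rodin [1] gave four classes of valid inequalities. Three of them, the subtour elimination, precedence and generalized order constraints of their Theorems 6.1 and 6.2, bound a sum of cutsets of disjoint vertex sets. Here all inequalities of this form are treated together, with arbitrary nonnegative coefficients. The customers traveling between the sets define a digraph $D$, and we prove the following.

- The best right-hand side is always given by a minimum weight feedback vertex set of $D$ (Theorem 3.1). The three classes of [1] are the nonnegativity, loop and cycle inequalities of this covering problem. Every other inequality reduces to ones on at least two depot-free sets, each with at least two stops and a positive coefficient.
- If some customer has no stop in the sets, such an inequality defines a facet exactly when it comes from a facet of the feedback vertex set polyhedron and every edge lies on a tight route. Each edge on no tight route lowers the dimension by exactly one (Theorem 4.5).
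- If $D$ is symmetric and has at least three nodes, no assumption on customers or edges is needed. The inequality defines a facet exactly when the corresponding stable set inequality does (Theorem 4.9).

In particular, every stable set facet with at least three nonzero coefficients gives an explicit PDP facet. Section 5 shows how to cut off, in polynomial time, points of the subtour relaxation that violate the resulting clique or odd cycle constraints.

The closest earlier work is by Dumitrescu [2] and Dumitrescu, Ropke, Cordeau and Laporte [3]. They found the dimension of the polytope and proved that several particular classes define facets. Directed forms of the order constraints appear in [4,5]. To our knowledge, the correspondences above have not been established before. Two underlying ideas come from elsewhere. Feedback vertex sets are known to govern common supersequences of two-letter words [6,7], and Theorem 3.1 adapts that argument. Stable sets have been used to derive and separate inequalities for other integer programs [8], and to obtain facets of the linear ordering polytope [9].

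## 2. THE PICKUP AND DELIVERY POLYTOPE

We use the model of [1] with $n\ge2$ customers. Customer $i$ has origin $+i$ and destination $-i$, and these two *stops* are *partners*. Let $C$ be the set of stops. The graph $G_n=(V,E)$ has the vertices $C$ and the depots $+0,-0$. Its edges are all pairs of stops, the pairs $(+0,+i)$ and $(-0,-i)$, and $e_0=(+0,-0)$. Thus $|E|=2n^2+n+1$.

A *route* is an ordering $\langle+0,\dots,-0\rangle$ of $V$ with every origin before its partner, closed to a cycle by $e_0$. The polytope $\mathrm{PDP}(G_n)$ is the convex hull of the characteristic vectors of routes. It satisfies

$$x(e_0)=1,\qquad x(\delta(v))=2\quad(v\in V). \tag{1}$$

Its dimension is $2n^2-n-2$, and (1) describes its affine hull [3].

For a nonempty proper subset $U$ of $V$, let $x(U)$ be the sum of $x$ over the edges inside $U$, and put

$$y_U=\tfrac12x([U:\bar U])-1=|U|-1-x(U). \tag{2}$$

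A *visit* to $U$ is a maximal subpath of the cycle contained in $U$. A route makes $y_U+1$ visits to $U$. The three classes of [1] mentioned above read as follows.

- *Subtour elimination:* $y_U\ge0$.
- *Precedence:* $y_U\ge1$ if, for some $i$, one side of the cutset contains $+0,-i$ and the other contains $-0,+i$.
- *Generalized order:* $\sum_l y_{U_l}\ge1$ if $U_1,\dots,U_m\subset C$ are disjoint, $m\ge2$, and a customer travels from each set to the next in cyclic order.

## 3. FEEDBACK CONSTRAINTS

Let $U_1,\dots,U_m$ be disjoint nonempty proper subsets of $V$, and write $y_l=y_{U_l}$. Their *digraph* $D$ has nodes $1,\dots,m$. For $k\ne l$, it has an arc $k\to l$ when neither set contains a depot and some customer has origin in $U_k$ and destination in $U_l$. It has a loop at $l$ when $U_l$ defines a precedence constraint.

A *feedback set* is a set $F$ of nodes such that $D-F$ has no directed cycle or loop. Put

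$$Q(D)=\operatorname{conv}\{\chi^F\mid F\text{ a feedback set}\}+\mathbb R^m_+ .$$

For $a\ge0$, let $\tau=\tau(D,a)$ be the least weight $a(F)$ of a feedback set.

**THEOREM 3.1.** *For every $a\ge0$, the minimum of $a\cdot y$ over $\mathrm{PDP}(G_n)$ is $\tau(D,a)$. Equivalently, $y(\mathrm{PDP}(G_n))+\mathbb R_+^m=Q(D)$.*

PROOF. Given a route, let $F=\{l\mid y_l\ge1\}$. By the precedence constraints, $F$ contains every node with a loop. The depot-free sets outside $F$ are intervals of the route, and every arc between them points forward. Hence $F$ is a feedback set, and $y\ge\chi^F$.

Conversely, let $F$ be a feedback set. We construct a route with $y\le\chi^F$. Split $U_l$ into its positive part $U_l^+$ and negative part $U_l^-$ if $l\in F$ or if $U_l$ contains both depots. These parts, the unsplit sets, and the single vertices in no set are the *pieces*. Begin with the piece containing $+0$ and end with the piece containing $-0$. Between them put

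1. the other positive parts and single origins;
2. the unsplit depot-free sets, in a topological order of $D-F$;
3. the other negative parts and single destinations.

Inside each piece, put origins before their partners. An unsplit set containing $+0$ has no loop, so it contains the partner of each of its destinations. Likewise, an unsplit set containing $-0$ contains the partner of each of its origins. The ordering is therefore a route. It visits each unsplit set once and each split set at most twice. A set containing both depots is visited once, because $e_0$ joins its parts. ∎

Suppose that $m\ge2$, that each $U_l\subset C$ has at least two stops, and that each $a_l>0$. We then call $a\cdot y\ge\tau$, or equivalently

$$\sum_{l=1}^m a_l\,x(U_l)\le\sum_{l=1}^m a_l(|U_l|-1)-\tau(D,a), \tag{3}$$

a *feedback constraint*. It is *critical* if $a\cdot y\ge\tau$ defines a facet of $Q(D)$.

**COROLLARY 3.2.** *Every valid inequality $\sum_l a_lx([U_l:\bar U_l])\ge b$ with disjoint sets and $a\ge0$ is implied by subtour elimination, precedence and critical feedback constraints on subfamilies of these sets.*

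PROOF. By Theorem 3.1, it is implied by the facet inequalities of $Q(D)$. One with a single nonzero coefficient is $y_l\ge0$, or $y_l\ge1$ at a loop. One with a larger support $S$ also defines a facet of $Q(D[S])$, which is the projection of $Q(D)$. No coordinate is constant on this facet.

A set containing a depot gives a node with no arc except possibly a loop, and a single stop gives a node on no cycle. Such a node belongs to all minimal feedback sets or to none, so it is not in $S$. ∎

## 4. FACIAL STRUCTURE OF $\mathrm{PDP}(G_n)$

### 4.1. Tight Routes

Fix a feedback constraint and call its sets *blocks*. A stop is *free* if it is in no block. A stop in a block is *internal* if its partner is in the same block, and *external* otherwise. An edge other than $e_0$ is *inner* if its ends are in one block, and *outer* otherwise.

Let $\mathcal F$ be the family of feedback sets of weight $\tau$. Since $a>0$, they are inclusionwise minimal. A route is *tight* if equality holds in (3). By the proof of Theorem 3.1, this happens exactly when $y=\chi^F$ for some $F\in\mathcal F$, and it suffices to check $y\le\chi^F$.

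For $F\in\mathcal F$, the routes constructed in that proof are the *standard routes* of $F$. They are tight, and consist of the three *stages* listed there. In stages one and three, both the order of the pieces and the order within each piece are arbitrary. Stage two is nonempty. Each of its blocks may be given any *admissible* order, meaning one in which internal origins precede their partners. In an admissible order, any origin can be first, any destination can be last, and an external stop can be moved anywhere.

**LEMMA 4.1.** *Suppose (3) is critical. If $\lambda(F)$ is constant on $\mathcal F$, then $\lambda\in\mathbb R^m$ is a multiple of $a$. Also $|\mathcal F|\ge m$, each node belongs to some but not all members of $\mathcal F$, and each block has an external origin and an external destination.*

PROOF. The facet of $Q(D)$ is the convex hull of the $\chi^F$ with $F\in\mathcal F$. These vectors therefore affinely span the hyperplane $a\cdot y=\tau$, which gives the first three claims. A node in a minimal feedback set lies on a cycle, which gives the last. ∎

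A customer is *spare* if both its stops are free.

**LEMMA 4.2.** *Suppose $m\ge3$ or there is a spare customer. If (3) defines a facet of $\mathrm{PDP}(G_n)$, then it is critical.*

PROOF. Suppose $\sum_l\lambda_lx(U_l)$ is constant on the polytope. It is then a combination of the left sides of (1), with multipliers $\pi_v$ for the degrees. On each outer edge between stops, $\pi_u+\pi_v=0$. These edges form a complete multipartite graph with at least three parts. Hence $\pi=0$ on $C$, and $\lambda=0$.

Thus $y$ maps the affine hull of the polytope onto $\mathbb R^m$. It therefore maps the affine hull of the facet onto the hyperplane $a\cdot y=\tau$. So the $\chi^F$ with $F\in\mathcal F$ affinely span this hyperplane. ∎

**LEMMA 4.3.** *Let a block $U$ have two external stops, and let $c\in\mathbb R^E$. If the paths given by all admissible orders of $U$ have the same $c$-weight, then $c$ is constant on the edges inside $U$.*

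PROOF. Let $w,w'$ be external and put $\lambda=c(w,w')$. For any other $u\in U$, some admissible order of $U\setminus\{w\}$ has ends $u$ and $w'$. Attaching $w$ at either end shows that $c(w,u)=\lambda$.

Any two stops $u,v$ of $U\setminus\{w\}$ are consecutive in an admissible order of that set: put the other origins before them and the other destinations after them. Inserting $w$ between $u$ and $v$, instead of at an end, shows that $2\lambda-c(u,v)=\lambda$. ∎

### 4.2. Dimension of the Face

An edge is *idle* if it lies on no tight route. Let $Z$ be the set of idle edges. We first show how to find $Z$ from $\mathcal F$.

Given $F\in\mathcal F$ and stops $u,v$ in different blocks, start from the partition of $C$ into the pieces of $F$. A *variant* is obtained by moving none, one or both of $u,v$ to the other part of its block. A move is allowed only in a split block, so there are at most four variants.

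**PROPOSITION 4.4.** *Suppose (3) is critical. Then every idle edge joins two different blocks. An edge between two blocks is traversed from $u$ to $v$ by a tight route if and only if, for some $F\in\mathcal F$ and some variant with pieces $A\ni u$ and $B\ni v$,*

- *no customer travels from $u$ to $A$, from $B$ to $v$, or from $B$ to $A$, and*
- *the partition obtained by uniting $A$ and $B$ has an acyclic digraph.*

PROOF. By Lemma 4.1, any origin can begin a standard route, and any destination can end one. Any inner edge occurs in a standard route that leaves its block unsplit.

Let $u$ be free. If its partner lies in a block, choose $F$ containing that block, and otherwise choose any $F\in\mathcal F$. Then $u$ can be moved to any gap between pieces, from the end of stage one to the start of stage three. Every other stop can be brought next to such a gap. This proves the first claim.

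If the two conditions hold, visit the pieces in topological order. Traverse $A\cup B$ by taking $A$ with $u$ last and then $B$ with $v$ first. The route has $y\le\chi^F$.

Conversely, take a tight route traversing $(u,v)$. In each block visited twice, move all origins other than $u,v$ to the first visit and all destinations other than $u,v$ to the second. Insert nothing between $u$ and $v$. The route stays feasible and tight, and its visits and free stops form a variant satisfying both conditions. ∎

**THEOREM 4.5.** (FEEDBACK CONSTRAINTS). *Suppose there is a spare customer. If (3) is critical, its face has dimension*

$$2n^2-n-3-|Z|.$$

*Consequently, (3) defines a facet if and only if it is critical and has no idle edge.*

PROOF. By Lemma 4.2, it suffices to prove the formula. Let $c\cdot x$ be constant on tight routes. We show that it is a combination of the left sides of (1) and (3) and the variables $x(e)$, $e\in Z$.

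Let $p$ and $d$ be the origin and destination of the spare customer. Subtracting a combination of (1), we may assume that $c$ vanishes on $e_0$, on $(d,-0)$, and on all edges at $p$.

Call a route for the other customers *short*. Deleting $p,d$ from a tight route cannot increase $y$, so it gives a tight short route with the same visits. Conversely, inserting $p$ and later $d$ into outer edges of a tight short route gives a tight route.

Let $T=\langle+0,f,\dots,g,-0\rangle$ be a tight short route. Let $(u,v)$ be an outer edge of $T$ between stops, traversed from $u$ to $v$. The following insertions must all change the weight by the same amount.

| Edge receiving $p$ | Edge receiving $d$ | Change |
|---|---|---|
| $(+0,f)$ | $(g,-0)$ | $c(g,d)-c(g,-0)-c(+0,f)$ |
| $(u,v)$ | $(g,-0)$ | $c(g,d)-c(g,-0)-c(u,v)$ |
| $(g,-0)$ | $(g,-0)$ | $-c(g,-0)$ |
| $(+0,f)$ | $(+0,f)$ | $c(d,f)-c(+0,f)$ |
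| $(u,v)$ | $(u,v)$ | $c(d,v)-c(u,v)$ |
| $(+0,f)$ | $(u,v)$ | $c(u,d)+c(d,v)-c(u,v)-c(+0,f)$ |

With $\kappa=c(+0,f)$ and $\theta=c(d,f)$, this gives

$$c(u,v)=c(u,d)=c(g,d)=\kappa,\qquad c(d,v)=\theta,\qquad c(g,-0)=\kappa-\theta. \tag{4}$$

Let $U_l$ be any block that $T$ visits once, and let $w\in U_l$ be external. Since $U_l$ has an external origin and an external destination, it contains neither $f$ nor $g$. Moving $w$ to the front or back of the visit preserves tightness and the first stop $f$. Applying (4) to these two routes gives

$$\theta=c(d,w)=\kappa. \tag{5}$$

Thus $\kappa$ depends only on the set $F$ with $y(T)=\chi^F$. Write it as $\kappa_F$.

If some node is outside $F\cup F'$, then $\kappa_F=\kappa_{F'}$ by (5). The same holds if $F\cap F'\ne\emptyset$, since their standard routes can begin with the same stop. Only complementary pairs remain, and any third member of $\mathcal F$ links such a pair. If there is no third member, then $m=2$ and $\mathcal F=\{\{1\},\{2\}\}$. In that case an edge from an external origin of $U_1$ to an external destination of $U_2$ occurs in short standard routes of both sets. So $\kappa$ is the same for all $F$.

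Subtract the degree equations with multiplier $-\kappa/2$ at $p$ and $-0$, and $\kappa/2$ elsewhere. This leaves the edges at $p$ and $-0$ unchanged, and lowers all other coefficients by $\kappa$. By (4) and (5), $c$ now vanishes on every outer edge that is not idle.

Each block is unsplit in some standard route, where it may be given any admissible order. By Lemma 4.3, $c$ has a constant value $\lambda_l$ inside $U_l$. A standard route of $F$ has weight $\sum_l\lambda_l(|U_l|-1)-\lambda(F)$, so $\lambda$ is a multiple of $a$ by Lemma 4.1. After a multiple of (3) is subtracted, $c$ is supported on $Z$, as required.

Finally, the $2n+4$ left sides of (1) and (3) remain independent when restricted to $E\setminus Z$. Indeed, the edges at $p$ and $d$ are outer and not idle, and they form a connected spanning graph containing a triangle. In a vanishing combination, this forces all degree multipliers to be zero. The edge $e_0$ and any inner edge then force the other two multipliers to be zero. The dimension is therefore $|E|-(2n+4)-|Z|$. ∎

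**REMARK 4.6.** The spare customer cannot simply be omitted. Take $n=3$, unit weights, and the blocks $\{+1,-2\}$, $\{+2,-3\}$, $\{+3,-1\}$. The constraint is critical and has no idle edge. It has only 12 tight routes, whereas a facet needs 13.

When there are idle edges, only their coefficients need to be changed.

**COROLLARY 4.7.** *If (3) is critical and there is a spare customer, then $a\cdot y\ge\tau+\sum_{e\in Z}\gamma_ex(e)$ defines a facet for suitable real $\gamma_e$.*

PROOF. In a short standard route, insert $p$ into an inner edge and put $d$ last. The resulting route $R$ has no idle edge and is not tight. Hence some facet contains the face of (3) but not $R$. By the preceding proof, its inequality has the form $\nu(a\cdot y-\tau)\ge\sum_{e\in Z}\gamma_ex(e)$ modulo (1). Evaluating at $R$ gives $\nu>0$. ∎

Idle edges can also be avoided by adding two blocks. This gives an explicit facet from any full-support feedback vertex set facet.

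**COROLLARY 4.8.** *Let $D_0$ be a loopless digraph with $m\ge2$ nodes and $r$ arcs, and let $a\cdot y\ge\tau$ define a facet of $Q(D_0)$, with $a>0$. Put $\sigma=\sum_la_l-\tau$. For every $n\ge r+4m+3$, there are blocks such that*

$$\sum_{l=1}^ma_ly_l+\sigma(y_{m+1}+y_{m+2})\ge\tau+2\sigma$$

*defines a facet of $\mathrm{PDP}(G_n)$.*

PROOF. Note that $\sigma>0$. Add nodes $m+1$ and $m+2$, joined in both directions to each other and to all old nodes. Create one customer for each arc, with its origin in the block of the tail and its destination in the block of the head. The remaining customers are spare.

A feedback set omitting a new node contains all other nodes. The minimum weight feedback sets are therefore the old ones with both new nodes added, and the two sets $F_1,F_2$ that omit just one new node. Suppose $\lambda$ is constant on these sets. Then $\lambda=ta$ on the old nodes for some $t$, and comparison with $F_1,F_2$ gives $\lambda_{m+1}=\lambda_{m+2}=t\sigma$. So the constraint is critical.

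The standard routes of $F_1$ and $F_2$ cover all edges between blocks, except those joining an origin $u$ and a destination $v$ of two old blocks. For such an edge, choose $F_j$ so that the partner of $v$ is in stage one. Move $v$ to the front of the positive part of its block. Put that piece last in stage one, directly after $u$. This route is tight, so no edge is idle and Theorem 4.5 applies. ∎

### 4.3. Stable Set Constraints

Suppose $D$ is symmetric, so that it may be regarded as a graph $H$. Its feedback sets are the complements of the stable sets of $H$. Let $\alpha=\sum_la_l-\tau$ be the largest weight of a stable set. Then (3) becomes

$$\sum_{l=1}^m a_l\,x(U_l)\le\sum_{l=1}^m a_l(|U_l|-2)+\alpha. \tag{6}$$

Let $\mathrm{STAB}(H)$ be the convex hull of the characteristic vectors of stable sets. In this case no spare customer is needed.

**THEOREM 4.9.** (STABLE SET CONSTRAINTS). *Suppose $D$ is symmetric and $m\ge3$. The feedback constraint (6) defines a facet of $\mathrm{PDP}(G_n)$ if and only if $a\cdot z\le\alpha$ defines a facet of $\mathrm{STAB}(H)$.*

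PROOF. Under $z=\mathbf 1-y$, the latter condition says that (6) is critical. Lemma 4.2 gives necessity, so assume (6) is critical.

The graph $H$ is not bipartite, since the stable set polytope of a bipartite graph is described by bounds and edge inequalities [10]. Hence every $F\in\mathcal F$ contains both ends of an edge, and any two members of $\mathcal F$ intersect. Since $D-F$ has no arcs, the blocks of stage two may be put in any order.

The face is proper. Indeed, visit all origins and then all destinations, with the last origin and first destination in different blocks. Every block is then visited at least twice.

Let $c\cdot x$ be constant on tight routes. It remains to reduce $c$ to zero by subtracting combinations of (1) and (6). First arrange that $c$ vanishes on all edges at the depots.

*Step 1. Outer edges between two origins or two destinations.* Fix $F\in\mathcal F$. Let $w$ be an origin, or an external stop of stage two. The pieces of stage one not containing $w$ can be put at the start of a standard route, directly before $w$. This initial segment can be reversed. Its ends can be any two of its stops in different pieces, or any two of its stops if it is a single piece. Hence $c(s,w)$ is the same for all stops $s$ of the segment. When $w$ is in stage two, call this value $\varphi_F(w)$.

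The outer edges within stage one form a connected graph, since $|F|\ge2$. They therefore have a common coefficient $\beta_F$. Let $w$ be an origin in $U_l$ with $l\notin F$, and let $l\in F'\in\mathcal F$. Taking an origin $s$ in a block of $F\cap F'$ gives

$$\beta_{F'}=c(s,w)=\varphi_F(w).$$

So all members of $\mathcal F$ containing $l$ have the same $\beta$. Since any two members intersect, there is a single value $\beta$. Moreover $\varphi_F(w)=\beta$ for every origin $w$ of stage two. Every origin is in stage one for some $F$, so every outer edge between origins has coefficient $\beta$.

Subtract $\frac\beta2\bigl(\sum_{i=1}^nx(\delta(+i))-x(\delta(+0))+x(e_0)\bigr)$. This makes these coefficients zero, without changing edges at the depots or between destinations.

Treat destinations symmetrically. For an external stop $w$ of stage two, let $\psi_F(w)$ be the common coefficient of its edges to stage three. From now on $\varphi_F$ and $\psi_F$ refer to the modified $c$. Thus $\varphi_F$ vanishes on origins and $\psi_F$ on destinations.

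*Step 2. Edges from an external stop to a free stop or an external stop of another block.* Take an edge $kk'$ of $H$ inside $F$, and a destination $t\in U_k$ whose partner is in $U_{k'}$. Fix an order of stage one ending with $r,s_1,\dots,s_j$, where $U_k^+=\{s_1,\dots,s_j\}$. Let stage two begin with any of its external stops $w$. Moving $t$ directly before $s_1$, or directly after $s_j$, gives a tight route. Therefore

$$c(r,t)+c(t,s_1)+\varphi_F(w)=c(r,s_1)+c(s_j,t)+\psi_F(w).$$

It follows that $\rho_F=\psi_F(w)-\varphi_F(w)$ does not depend on $w$.

For distinct $F,F'\in\mathcal F$, choose an external origin $u$ in a block of $F'\setminus F$ and an external destination $v$ in a block of $F\setminus F'$. Then

$$\rho_F=\psi_F(u)=c(u,v)=\varphi_{F'}(v)=-\rho_{F'}.$$

Since $|\mathcal F|\ge3$, every $\rho_F$ is zero. Consequently,

$$c(v,w)=0\quad\text{if, for some }F\in\mathcal F,\ w\text{ is external in stage two and }v\text{ is in stage one or three.} \tag{7}$$

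For $k\ne l$, Lemma 4.1 gives a member of $\mathcal F$ containing exactly one of $k,l$. Hence (7) covers all edges considered in this step.

*Step 3. Inner edges.* For each $F$, take a standard route in which stage one and every unsplit block end with an external origin. Let stage three and every unsplit block begin with an external destination. All outer edges of this route have coefficient zero.

This remains true when one unsplit block is reordered admissibly, because its first stop is an origin or external, and its last stop is a destination or external. By Lemma 4.3, $c$ has a constant value $\lambda_l$ inside each $U_l$. Comparing these routes shows that $\lambda(F)$ is constant on $\mathcal F$, so $\lambda$ is a multiple of $a$. Subtract this multiple of (6). Now $c$ vanishes on inner edges, and all tight routes have weight zero.

*Step 4. The remaining edges.* For each remaining edge, we give a tight route through it whose other edges are already known to have coefficient zero. Unless stated otherwise, we choose external stops for both ends of each unsplit block, the end of stage one and the start of stage three.

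First let $u\in U_l$ be external and $v\in U_k$ internal, with $k\ne l$. Choose $F\in\mathcal F$ omitting $l$. If $k\in F$, apply (7). Otherwise put $v$ at an end of $U_k$, and put $U_l$ on that side with $u$ next to $v$. Thus $c$ vanishes on every edge with an external end.

What remains are the outer edges joining an origin $s$ and a destination $t$, neither of which is external. If both are internal, choose $F$ containing the block $U_k$ of $t$. Move $t$ to the end of $U_k^+$. Follow this piece directly by the piece containing $s$, starting with $s$.

Otherwise, by symmetry, assume $s$ is free. Choose $F$ so that the partner of $s$ is in stage three. If $t$ is in stage three, make it the first stop of that stage and move $s$ directly before it. If $t$ is in stage two, make it last in its block and move $s$ directly after it. In both cases the other neighbor of $s$ is external.

In each case $c(s,t)=0$. Hence $c=0$. ∎

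**REMARK 4.10.** Every stable set facet with at least three nonzero coefficients occurs in Theorem 4.9. Restrict the graph to the support, and use two opposite customers for each edge. Further customers may be added in any way that creates no new arc.

Call two disjoint subsets of $C$ *linked* if customers travel between them in both directions. Pairwise linked sets satisfy the *clique constraint*

$$\sum_{l=1}^m x(U_l)\le\sum_{l=1}^m|U_l|-2m+1. \tag{8}$$

For odd $m\ge3$, disjoint sets linked in cyclic order satisfy the *odd cycle constraint*

$$\sum_{l=1}^m x(U_l)\le\sum_{l=1}^m|U_l|-\frac{3m+1}2. \tag{9}$$

The corresponding inequalities define facets of the stable set polytopes of a complete graph and an odd cycle [11]. Hence (8) defines a facet for every $m\ge3$, and (9) does so whenever $D$ has no other arcs. For comparison, (8) states $\sum_ly_l\ge m-1$, while all order constraints on the same sets are satisfied by $y=\frac12\mathbf 1$.

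**REMARK 4.11.** Any positive integers $b_1,\dots,b_r$ occur together as coefficients of a facet (6). Use the join construction of [12]. Let $B$ be a common multiple, take cycles of lengths $2B/b_j+1$ with node weights $b_j$, and join all nodes of different cycles. The maximum weight stable sets are the maximum stable sets of the individual cycles. Their incidence matrix is block diagonal and nonsingular.

The facet classification leaves one case open, that of a nonsymmetric digraph with no spare customer. Inequalities on overlapping sets, such as the order matching constraints of [1], are outside its scope.

## 5. IDENTIFICATION OF VIOLATED CONSTRAINTS

Both the number of sets and the sets themselves vary in (8) and (9). Nevertheless, only polynomially many sets matter at a given point, so the set packing approach of [8] can be applied.

**THEOREM 5.1.** *There is a polynomial time algorithm with the following property. Given a rational $x\ge0$ satisfying (1) and the subtour elimination constraints, it returns a valid inequality violated by $x$ whenever $x$ violates some constraint (8) or (9). The inequality returned need not belong to these two classes.*

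PROOF. For nonempty $U\subset C$, put $z_U=1-y_U\le1$. The two classes read $\sum_lz_{U_l}\le1$ and $\sum_lz_{U_l}\le(m-1)/2$.

Let $\mathcal N$ consist of the sets with $z_U>0$. Their cutsets have weight less than 4, and the minimum cut has weight 2. There are $O(n^4)$ cuts of at most twice the minimum weight [13]. We can list $\mathcal N$ in polynomial time by fixing one member of $U$ and deciding the other stops in turn. One minimum cut computation tests whether a partial choice can be completed.

Form a graph $H_x$ on $\mathcal N$ by joining linked sets. On a route, the sets visited once form a stable set of $H_x$, and all others have $1-y_U\le0$. Hence any inequality $w\cdot z\le b$ valid for $\mathrm{STAB}(H_x)$, with $w\ge0$, gives the valid inequality $\sum_Uw_U(1-y_U)\le b$.

First check $z_U+z_{U'}\le1$ on the edges of $H_x$, and return any violated inequality. If none is violated, this inequality holds for all linked pairs. Deleting any set from a violated constraint (9) leaves $(m-1)/2$ linked pairs, so the deleted set has $z_U>0$. The constraint is thus an odd cycle of $H_x$ of length less than 1, for the nonnegative edge lengths $1-z_U-z_{U'}$. A shortest odd cycle can be found in polynomial time [10], and gives a violated inequality.

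A violated constraint (8), restricted to $\mathcal N$, gives a clique $K$ of $H_x$ with $z(K)\ge1+1/q$, where $q$ is a common denominator of the $z_U$. Let $\Theta$ be the theta body of the complement of $H_x$. By [10, Chapter 9], $\Theta$ contains the characteristic vectors of the cliques of $H_x$. Each $w\in\Theta$ satisfies $w\ge0$, and $w(S)\le1$ for all stable sets $S$ of $H_x$. Also, in time polynomial in the input size and $\log(1/\varepsilon)$, one can find a rational $w$ within distance $\varepsilon$ of $\Theta$ for which $w\cdot z$ is at least the maximum over $\Theta$ minus $\varepsilon$.

Choose $\varepsilon=1/(q(|\mathcal N|+2))$ and replace any negative entries of $w$ by zero. Then $w\cdot z\le1+|\mathcal N|\varepsilon$ is valid for $\mathrm{STAB}(H_x)$. At the given point,

$$w\cdot z\ge1+1/q-\varepsilon>1+|\mathcal N|\varepsilon,$$

so this inequality is violated. ∎

We have not tested these constraints in a branch-and-cut code.

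## REFERENCES

1. K.S. Ruland and E.Y. Rodin, The pickup and delivery problem: Faces and branch-and-cut algorithm, *Computers Math. Applic.* **33** (12), 1–13 (1997).
2. I. Dumitrescu, Polyhedral results for the pickup and delivery travelling salesman problem, Report CIRRELT-2008-07 (2008).
3. I. Dumitrescu, S. Ropke, J.-F. Cordeau and G. Laporte, The traveling salesman problem with pickup and delivery: Polyhedral results and a branch-and-cut algorithm, *Math. Programming* **121**, 269–305 (2010).
4. E. Balas, M. Fischetti and W.R. Pulleyblank, The precedence-constrained asymmetric traveling salesman polytope, *Math. Programming* **68**, 241–265 (1995).
5. J.-F. Cordeau, A branch-and-cut algorithm for the dial-a-ride problem, *Oper. Res.* **54**, 573–586 (2006).
6. V.G. Timkovskii, Complexity of common subsequence and supersequence problems and related problems, *Cybernetics* **25**, 565–580 (1989).
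7. T. Jiang and M. Li, On the approximation of shortest common supersequences and longest common subsequences, *SIAM J. Comput.* **24**, 1122–1139 (1995).
8. R. Borndörfer and R. Weismantel, Set packing relaxations of some integer programs, *Math. Programming* **88**, 425–450 (2000).
9. J.-P. Doignon, S. Fiorini and G. Joret, Facets of the linear ordering polytope: A unification for the fence family through weighted graphs, *J. Math. Psych.* **50**, 251–262 (2006).
10. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).
11. M.W. Padberg, On the facial structure of set packing polyhedra, *Math. Programming* **5**, 199–215 (1973).
12. V. Chvátal, On certain polytopes associated with graphs, *J. Combin. Theory Ser. B* **18**, 138–154 (1975).
13. D.R. Karger and C. Stein, A new approach to the minimum cut problem, *J. ACM* **43**, 601–640 (1996).
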